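# On the number of batches needed to estimate quantiles in high-dimensional computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile of $m(X)$ is to be estimated from $n$ noiseless evaluations of $m$, which are carried out in $k$ successive batches. The function $m$ satisfies a generalized hierarchical interaction model of order $d^*$ and smoothness $p\le d^*$. We determine, for every $k$, the best exponent of convergence that holds for all such models. It is the minimum of $1$ and $(1/2+p/d^*)(1-1/F_k)$, where $F_{-1}=F_0=1$ and $F_{j+1}=(d^*/p)F_j+F_{j-1}$. It is attained by sampling both where the current surrogate is close to the quantile and where the last two surrogates differ. For $d^*\ge 2p$ the optimal sequential rate is $n^{-1/2-p/d^*}$ up to logarithmic factors. Two batches give this rate for a function of $d^*$ variables, whereas a hierarchical model in $d^*+3$ variables can require of order $\log\log n$ batches. We also find the sharp constant in front of $\log\log n$.

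*AMS classification:* Primary 62G05; secondary 62G20, 62L05.

*Key words and phrases:* Batches, computer experiments, curse of dimensionality, importance sampling, minimax rate, quantile estimates, surrogate models.

## 1 Introduction

A simulation model with uncertain input consists of a random variable $X$ with a known distribution $\mu$ on $[0,1]^d$ and a function $m:[0,1]^d\to\mathbb R$, whose values can be computed exactly but at high cost. For a fixed $\alpha\in(0,1)$ we want to estimate
$$q=\inf\{y:G(y)\ge\alpha\},\qquad\text{where } G(y)=\mathbf P\{m(X)\le y\},$$
from $n$ values of $m$. We assume that $m(X)$ has a density near $q$ which is bounded from above and below. That is, for some $\kappa\ge1$,
$$\frac1\kappa\le\frac{G(y')-G(y)}{y'-y}\le\kappa\qquad\text{for } q-\frac1\kappa\le y<y'\le q+\frac1\kappa. \tag{1}$$

An order statistic has an error of order $n^{-1/2}$. Surrogate models for $m$ have been used to improve on this, through control variates, stratification and importance sampling (cf., e.g., Cannamela, Garnier and Iooss (2008)). For $p$ times differentiable $m$ with $p\le d$, Kohler, Krzyżak and Walk (2014) obtained the rate $n^{-1/2-p/(2d)}$ up to a logarithmic factor. Kohler et al. (2018) and Kohler and Tent (2020) analyzed importance sampling based on an accurate surrogate. For Lipschitz functions, Bernard et al. (2021) and Gu and Rey (2024) showed that $n^{-1/(d-1)}$ is the optimal deterministic rate for failure probabilities and for quantiles, respectively. In these results the gain over the order statistic disappears when $d$ grows and the smoothness is fixed.

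Bauer et al. (2016) obtained a rate which is independent of $d$ for the generalized hierarchical interaction models of Kohler and Krzyżak (2017). We use the following version of these models. A function is called $(p,C)$-smooth, where $p=i+s$ with $i\in\mathbb N_0$ and $0<s\le1$, if its partial derivatives of order $i$ are Hölder continuous with exponent $s$ and constant $C$.

**Definition 1.** *Let $d^*\le d$, $0<p\le d^*$, $K\in\mathbb N$ and $C\ge1$.*

**a)** *$\mathcal H_0$ consists of the functions $f(a_1^Tx,\dots,a_{d^*}^Tx)$ on $[0,1]^d$, where $\|a_i\|_\infty\le C$ and $f$ is $(p,C)$-smooth and bounded by $C$.*

**b)** *$\mathcal H_{l+1}$ consists of the functions*
$$\sum_{i=1}^K g_i\big(f_{1,i}(x),\dots,f_{d^*,i}(x)\big),\qquad f_{j,i}\in\mathcal H_l.$$
*Here each $g_i$ is bounded by $C$, has Lipschitz constant $C$, and either is $(p,C)$-smooth or depends on only one argument.*

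For $p\le1$, which is the case treated by Bauer et al. (2016), these are their models of order $d^*$ and level $l$ with uniform constants. For $p>1$ the definition admits kinks, such as maxima and absolute values, besides smooth components.

Bauer et al. (2016) fit a neural network by minimizing the empirical maximal deviation. Their quantile estimate has the rate $n^{-p/(p+d^*)}$ up to a logarithmic factor, and they point out that this does not beat the order statistic. Their surrogate is guaranteed to be accurate only outside an exceptional set of small probability and unknown location. This is an obstacle for importance sampling, since one cannot discard the inputs at which the surrogate is far from $q$. It suggests alternating several times between fitting and sampling, as is done in practice (cf., e.g., Gao and Karniadakis (2026)). Simulation runs within one batch can be made in parallel, so we ask how much each further batch is worth.

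**Definition 2.** *A $k$-batch estimate evaluates $m$ at no more than $n$ points of $[0,1]^d$, in $k$ successive batches. The size and the points of a batch may depend on $\mu$, on auxiliary random variables and on the values observed in earlier batches. We set*
$$\mathcal R_{n,k}=\inf_{\hat q}\ \sup_m\ \mathbf E|\hat q-q|,$$
*where $\hat q$ ranges over the $k$-batch estimates and $m$ over the functions in $\mathcal H_l$ which satisfy (1).*

Let $\gamma=d^*/p$ and
$$F_{-1}=F_0=1,\qquad F_{j+1}=\gamma F_j+F_{j-1},\qquad r_k=\Big(\frac12+\frac1\gamma\Big)\Big(1-\frac1{F_k}\Big). \tag{2}$$
In this paper we show
$$\mathcal R_{n,k}\le c\,(\log n)^7\,n^{-\min\{r_k,1\}}$$
for all $d$, $l$, $K$ and $\mu$, and we show that no larger exponent has this property. Already $r_1=\frac12+\frac{p}{2(p+d^*)}$ exceeds $1/2$, and this exponent needs only an independent sample of $(X,m(X))$. Table 1 gives some values.

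Table 1: Exponents of convergence for $p=1$

| $d^*$ | Bauer et al. (2016) | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|---|
| 1 | 1/2 | 3/4 | 1 | 1 | 1 |
| 2 | 1/3 | 2/3 | 6/7 | 16/17 | 1 |
| 3 | 1/4 | 5/8 | 10/13 | 35/43 | 5/6 |

Exponents which depend on the number of batches, and thresholds of order $\log\log n$, are known for bandit problems with noisy rewards (Perchet et al. (2016), Gao et al. (2019), Feng, Huang and Wang (2022)). There they come from recursions of first order. The recursion (2) is of second order because of the exceptional set. Its size is determined by batch $j$, it is located by batch $j+1$, and only batch $j+2$ can be concentrated on it.

Several of our ingredients have precedents. We correct the surrogate by a weighted control variate, as in Zrnic and Candès (2024). Sampling where hypotheses disagree goes back to Cohn, Atlas and Ladner (1994). Our lower bound uses the random bumps of Bakhvalov (1959) and, as is usual for parallel algorithms (cf. Nemirovski (1994)), a chain of hidden parameters which must be uncovered one after another. Its main difficulty is to realize an arbitrarily long chain by a hierarchical model of fixed size whose exact values do not reveal the later parameters.

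We use the following notation. We set $L=\log n$, $y_+=\max\{y,0\}$ and $\alpha_0=\min\{\alpha,1-\alpha\}$. The components of a vector $x$ are $x^{(i)}$. The smallest size of a $\delta$-cover of $\mathcal F$ in the supremum norm, with centers in $\mathcal F$, is $\mathcal N(\delta,\mathcal F)$. The letter $c$ denotes positive constants which may change from place to place, and $a\asymp b$ means that $a/b$ lies between two such constants. We assume throughout that $n$ is sufficiently large. Neither the constants nor the required size of $n$ depend on $k$, $m$ or $\mu$.

Section 2 defines the estimate and bounds its error under an entropy condition. Section 3 contains the upper and lower bounds for hierarchical models. The proofs are given in Section 4.

## 2 Maximal deviation minimization in batches

### 2.1 Definition of the estimate

Let $\mathcal F$ be a class of measurable functions such that, for some $B\ge1$ and $\gamma\ge1$,
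$$\|f\|_\infty\le B\quad(f\in\mathcal F),\qquad \log\mathcal N(\delta,\mathcal F)\le B\delta^{-\gamma}\quad(\delta>0). \tag{3}$$
Let $\mathcal F_n\subseteq\mathcal F$ be a finite $1/n$-cover. For $1\le k\le L$ set $N=\lfloor n/(k+1)\rfloor$, $\tau=L^2/\sqrt n$ and $w_0\equiv1$.

For $j=1,\dots,k$, batch $j$ contains independent points $X_{j,1},\dots,X_{j,N}$ which have the density $w_{j-1}/\int w_{j-1}\,d\mu$ with respect to $\mu$. Let $\tilde q$ be the empirical $\alpha$-quantile of $m(X_{1,1}),\dots,m(X_{1,N})$, and set
$$\mathcal F_n^*=\Big\{f\in\mathcal F_n:\int\frac{d\mu}{|f-\tilde q|+\tau}\le L^2\Big\}.$$
If this set is empty, we stop and return $\tilde q$. Otherwise we compute after batch $j$ the surrogate
$$m_j=\arg\min_{f\in\mathcal F_n^*}\ \max_{i=1,\dots,N}|f(X_{j,i})-m(X_{j,i})|$$
and, if $j<k$, the weight
$$w_j=w_{j-1}+\frac1{|m_j-\tilde q|+\tau}+\frac{w_{j-2}\,|m_j-m_{j-1}|^\gamma}{\int w_{j-2}\,|m_j-m_{j-1}|^\gamma\,d\mu}. \tag{4}$$
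The last term is omitted if $j=1$ or if its denominator vanishes. It directs the next batch to the places where $m_{j-1}$ has turned out to be wrong.

The last batch contains $N$ further independent points $Z_1,\dots,Z_N$ with the same density as $X_{k,1}$. We set
$$\hat G(y)=\mu\{m_k\le y\}+\frac{\int w_{k-1}\,d\mu}{N}\sum_{i=1}^N\frac{\mathbf 1\{m(Z_i)\le y\}-\mathbf 1\{m_k(Z_i)\le y\}}{w_{k-1}(Z_i)}.$$
Our estimate $\hat q_{n,k}$ minimizes $|\hat G(y)-\alpha|$ over the grid $\mathcal Y=\{\tilde q+i/n: i\in\mathbb Z,\ |i|\le n\tau\}$.

### 2.2 A general error bound

**Theorem 1.** *Let $\mathcal F$ satisfy (3), let $m\in\mathcal F$ satisfy (1), and define $r_k$ by (2) with the $\gamma$ of (3). Then for $1\le k\le\log n$*
$$\mathbf E|\hat q_{n,k}-q|\le c\,(\log n)^7\,n^{-\min\{r_k,1\}}.$$

**Remark 1.** Only evaluations of $m$ are counted. We make no claim about the cost of the minimization or of the integrals with respect to $\mu$.

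## 3 Hierarchical interaction models

From now on $\gamma=d^*/p$.

**Theorem 2.** *For all parameters in Definition 1, all $\kappa$ and $\mu$, and all $k\in\mathbb N$,*
$$\mathcal R_{n,k}\le c\,(\log n)^7\,n^{-\min\{r_k,1\}}.$$

For the lower bound we perturb (2). For $\varepsilon\in[0,1]$ let $F_{-1}(\varepsilon)=F_0(\varepsilon)=1$ and
$$F_{j+1}(\varepsilon)=(\gamma+\varepsilon)F_j(\varepsilon)+(1-\varepsilon)F_{j-1}(\varepsilon),\qquad r_k(\varepsilon)=\Big(\frac12+\frac1\gamma\Big)\Big(1-\frac1{F_k(\varepsilon)}\Big). \tag{5}$$
Set $d'=2$ if $d^*\ge2p$, and $d'=5$ otherwise.

**Theorem 3.** *There are constants $C_0(p,d^*)$ and $\kappa_0(\alpha)$ with the following property. Let $\varepsilon\in(0,1]$, let $X$ be uniformly distributed on $[0,1]^d$, and assume*
$$d\ge d^*+d'+1,\quad l\ge5,\quad K>d'\lceil\gamma/\varepsilon\rceil,\quad C\ge C_0,\quad\kappa\ge\kappa_0 .$$
*Then for all sufficiently large $n$ and all $k\in\mathbb N$:*

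**a)** $\mathcal R_{n,k}\ge(\log n)^{-5-4\gamma}\,n^{-r_k(\varepsilon)}$.

**b)** $\mathcal R_{n,k}\ge c\,n^{-1/2-p/d^*}$.

**c)** $\mathcal R_{n,k}\ge c\,n^{-1-1/(d-1)}$, *if in addition $K\ge d$.*

**Corollary 1.** *Fix $p$, $d^*$ and $k$. The supremum of all $r$ such that $\mathcal R_{n,k}=O(n^{-r})$ for every choice of the remaining parameters equals $\min\{r_k,1\}$. If $r_k\le1$, in particular if $d^*\ge2p$, this remains true when $X$ is uniform and $d=d^*+d'+1$ and $l=5$ are fixed.*

**Proof.** Combine Theorem 2 with Theorem 3 a) for $\varepsilon\to0$ and with Theorem 3 c) for $d\to\infty$. □

**Corollary 2.** *Let $d^*\ge2p$ and $\lambda=(\gamma+\sqrt{\gamma^2+4})/2$.*

**a)** *If $k\ge\log\log n/\log\lambda$, then $\mathcal R_{n,k}\le c\,(\log n)^7n^{-1/2-p/d^*}$.*

**b)** *For every $\eta\in(0,1)$ there is a fixed class with $d=d^*+3$, $l=5$ and uniform $X$ such that $k\le(1-\eta)\log\log n/\log\lambda$ implies*
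$$\mathcal R_{n,k}\ge\exp\big((\log n)^{\eta/2}\big)\,n^{-1/2-p/d^*}.$$

**Proof.** Let $\lambda_\varepsilon$ be the largest root of $y^2=(\gamma+\varepsilon)y+1-\varepsilon$, so that $\lambda_0=\lambda$. By induction, $F_k\ge\lambda^k$ and $F_k(\varepsilon)\le\lambda_\varepsilon^{k+1}$. In a) we have $F_k\ge L$, so $n^{1/F_k}$ is bounded and Theorem 2 gives the assertion. In b) choose $\varepsilon>0$ with $(1-\eta)\log\lambda_\varepsilon\le(1-2\eta/3)\log\lambda$. Then $n^{1/(2F_k(\varepsilon))}\ge\exp(cL^{2\eta/3})$, and Theorem 3 a) applies. □

**Remark 2.** If $m$ is a $(p,C)$-smooth function of $d=d^*$ variables, two batches give the rate $n^{-1/2-p/d^*}$. A grid yields a surrogate $m_1$ with uniform error $\Delta=cn^{-p/d^*}$, whose quantile $q_1$ is within $\Delta$ of $q$. For $|y-q_1|\le\Delta$, the sets $\{m\le y\}$ and $\{m_1\le y\}$ differ only inside $\{|m_1-q_1|\le2\Delta\}$, which has probability $O(\Delta)$. A second batch from this set gives the error $O(\Delta/\sqrt n)$. This is the idea behind the importance sampling estimates cited in Section 1. By Corollary 2, hierarchical models of order $d^*\ge 2p$ have the same sequential rate up to logarithmic factors, but no fixed number of batches attains it.

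**Remark 3.** Since $r_1(\varepsilon)=r_1$, the bounds for $k=1$ match up to logarithmic factors for each single class in Theorem 3. The same holds for sequential designs if $d^*\ge2p$. For fixed $k\ge2$ with $r_k\le1$, the exponent of a single class is determined up to $O(1/K)$; we do not find its exact dependence on $K$. For $p>1$ the proofs of Theorem 3 a) and c) use the kinks permitted in Definition 1.

## 4 Proofs

### 4.1 Proof of Theorem 1

The first lemma applies the covering argument behind Theorem 1 of Bauer et al. (2016) at all scales simultaneously.

**Lemma 1.** *Assume (3). Let $m\in\mathcal F$, and let $X_1,\dots,X_N$, $N\le n$, be independent with distribution $\nu$. With probability at least $1-n^{-2}$, every $f\in\mathcal F$ with $\max_i|f(X_i)-m(X_i)|\le1/n$ satisfies*
$$\int|f-m|^\gamma\,d\nu\le cL/N .$$

**Proof.** Let $\delta$ range over the $O(L)$ numbers $2^i/n<2B$, $i\in\mathbb N_0$, and take a minimal $\delta$-cover for each of them. If $g$ belongs to this cover and
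$$\nu\{|g-m|>2\delta\}>(B\delta^{-\gamma}+3L)/N,$$
then the sample misses the set $\{|g-m|>2\delta\}$ with probability at most $\exp(-B\delta^{-\gamma})\,n^{-3}$. So with probability at least $1-n^{-2}$ it meets all these sets.

Let $f$ be as in the lemma, and let $g$ be an element of the cover with $\|g-f\|_\infty\le\delta$. Then $|g-m|\le2\delta$ on the sample, and therefore
$$\nu\{|f-m|>3\delta\}\le\nu\{|g-m|>2\delta\}\le(B\delta^{-\gamma}+3L)/N .$$
Since $|f-m|\le2B$, the integral is at most
$$(3/n)^\gamma+\sum_\delta(6\delta)^\gamma(B\delta^{-\gamma}+3L)/N\le cL/N. \qquad\square$$

The next lemma will be applied to the weights and errors at a single point $x$.

**Lemma 2.** *Let $M\ge1$, $1=W_0\le W_1\le\dots\le W_k=W_{k+1}$ and $e_1,\dots,e_k\ge0$. Set $E_j=\max\{e_j,\dots,e_k\}$ and assume:*

*(i) $3W_jE_j\ge1$ for $j=1,\dots,k$.*

*(ii) $W_{j+1}\ge MW_{j-1}e_j^\gamma$ for $j=k$ and for each $j<k$ with $e_{j+1}\le e_j/2$.*

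*Then $W_{k-1}W_k\ge M^{2\min\{r_k,1\}-1}/36$.*

**Proof.** *Case 1: $e_i>e_{i-1}/2$ for some $i\in\{2,\dots,k\}$.* Take the largest such $i$. Then (ii) applies with $j=i$, and $E_{i-1}\le2e_i$. So (i) gives $e_i\ge1/(6W_{i-1})$, and hence
$$W_kW_{k-1}^{\gamma-1}\ge W_{i+1}W_{i-1}^{\gamma-1}\ge6^{-\gamma}M .$$
The left side is at most $W_{k-1}W_k$ if $\gamma\le2$, and at most $(W_{k-1}W_k)^{\gamma/2}$ if $\gamma\ge2$. Thus $W_{k-1}W_k\ge M^{\min\{1,2/\gamma\}}/36$. This suffices because $2r_k-1\le2/\gamma$.

*Case 2: there is no such $i$.* Then $E_j=e_j$, and (i) and (ii) give $W_{j+1}(3W_j)^\gamma\ge MW_{j-1}$ for all $j$. In terms of $y_j=\log\big(M^{1/\gamma}/(3W_j)\big)$ this reads
$$y_{j-1}\ge\gamma y_j+y_{j+1}\quad(j=1,\dots,k),\qquad y_{k+1}=y_k .$$
Let $P_{-1}=0$, $P_0=1$ and $P_{j+1}=\gamma P_j+P_{j-1}$. This sequence is nondecreasing, and
$$F_k=P_k+P_{k-1}=(1+\gamma)P_{k-1}+P_{k-2}.$$
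Induction gives $y_0\ge P_jy_j+P_{j-1}y_{j+1}$ for $0\le j\le k-1$. Therefore
$$\begin{aligned}(2+\gamma)y_0-F_k(y_{k-1}+y_k)&\ge(2+\gamma)(P_{k-1}y_{k-1}+P_{k-2}y_k)-F_k(y_{k-1}+y_k)\\&=(P_{k-1}-P_{k-2})\big(y_{k-1}-(1+\gamma)y_k\big)\ge0 .\end{aligned}$$
Since $y_0\le(\log M)/\gamma$, we obtain $9W_{k-1}W_k\ge M^{2/\gamma-(1+2/\gamma)/F_k}=M^{2r_k-1}$. □

**Proof of Theorem 1.** Set $r=\min\{r_k,1\}$, $M=n/L^6$ and $e_j=|m_j-m|$. Note that $1/2\le r\le1$ and $N\ge n/(3L)$.

*Step 1: Integral bounds.* By (1) and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), $|\tilde q-q|\le\tau$ with probability at least $1-2n^{-2}$. We work on this event. For $|y-q|\le2\tau$, (1) implies $\mu\{|m-y|\le s\}\le2\kappa s$ for all $s>0$, so
$$\int\frac{d\mu}{|m-y|+1/n}\le cL. \tag{6}$$
Since $\tau\ge2/n$, it follows that an element of $\mathcal F_n$ within distance $1/n$ of $m$ belongs to $\mathcal F_n^*$. Thus $m_j$ deviates from $m$ by at most $1/n$ at $X_{j,1},\dots,X_{j,N}$.

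By (4), $\int w_j\,d\mu\le1+j(L^2+1)\le2L^3$. We apply Lemma 1 to each batch, conditionally on the earlier ones. Outside an event of probability at most $kn^{-2}$ this gives
$$\int w_{j-1}e_j^\gamma\,d\mu\le cL^5/n\qquad(j=1,\dots,k). \tag{7}$$
Let $1\le j\le k-2$. Since $w_{j-1}\le w_j$, (7) yields $\int w_{j-1}|m_{j+1}-m_j|^\gamma\,d\mu\le cL^5/n$. Where $e_{j+1}\le e_j/2$ we have $|m_{j+1}-m_j|\ge e_j/2$. So the last term in (4) gives
$$w_{j+1}\ge Mw_{j-1}e_j^\gamma\qquad\mu\text{-a.e. on }\{e_{j+1}\le e_j/2\}. \tag{8}$$

*Step 2: A pointwise bound.* Fix $y\in\mathcal Y$ and set
$$T=w_{k-1}+\frac1{|m-y|+1/n}+M\sum_{j=1}^kw_{j-1}e_j^\gamma .$$
Then $\int T\,d\mu\le3L^3$ by (6) and (7). Let $U$ be the set on which $\mathbf 1\{m\le y\}\ne\mathbf 1\{m_k\le y\}$. We claim that
$$w_{k-1}T\ge M^{2r-1}/36\qquad\mu\text{-a.e. on }U. \tag{9}$$
This is clear where $w_{k-1}\ge1/(6\tau)$ or $T\ge n/2$. At any other point of $U$ we apply Lemma 2 with $W_j=w_j$ for $j<k$ and $W_k=T$. Condition (ii) follows from (8) for $j\le k-2$, and from the definition of $T$ for $j\ge k-1$.

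To check (i), note that $|m-y|\le e_k$ on $U$. Hence for $1\le j<k$
$$\frac1{w_j}\le|m_j-\tilde q|+\tau\le e_j+e_k+2\tau\le2E_j+\frac1{3w_j},$$
and also $1/T\le e_k+1/n\le e_k+1/(2T)$. This proves (i), and thereby (9).

*Step 3: The error of $\hat G$.* Given all $X_{j,i}$, the variable $\hat G(y)-\mu\{m_k\le y\}$ is the average of $N$ independent variables with mean $G(y)-\mu\{m_k\le y\}$. They are bounded by $2L^3$. By (9), their second moment is
$$\int w_{k-1}\,d\mu\cdot\int_U\frac{d\mu}{w_{k-1}}\le2L^3\cdot36M^{1-2r}\int T\,d\mu\le cL^{12}n^{1-2r}.$$
Since $|\mathcal Y|\le n$, Bernstein's inequality and the union bound show that, with probability at least $1-2n^{-2}$,
$$\max_{y\in\mathcal Y}|\hat G(y)-G(y)|\le c\sqrt{L^{13}n^{1-2r}/N}+cL^4/N\le cL^7n^{-r}.$$
Some point of $\mathcal Y$ is within $1/n$ of $q$, and $G(q)=\alpha$. Therefore $|G(\hat q_{n,k})-\alpha|\le\kappa/n+cL^7n^{-r}$. As $|\hat q_{n,k}-q|\le2\tau$, (1) gives $|\hat q_{n,k}-q|\le cL^7n^{-r}$.

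The excluded events have total probability at most $1/n$, and on them the error is at most $2B+\tau$. □

### 4.2 Proof of Theorem 2

We verify (3) for $\mathcal H_l$. The arguments of all functions $f$ and $g_i$ in Definition 1 lie in a fixed cube. On such a cube, the bounded $(p,C)$-smooth functions have $\delta$-entropy at most $c\delta^{-d^*/p}$, and the bounded Lipschitz functions of one argument have $\delta$-entropy at most $c/\delta$ (Kolmogorov and Tikhomirov (1959)). For $\delta\le1$ both bounds are at most $c\delta^{-\gamma}$.

At level $0$ the functions $f$ are uniformly Hölder continuous with exponent $\min\{p,1\}$. Discretizing the vectors $a_i$ therefore adds only $c\log(2/\delta)$ to the entropy. For higher levels we use induction and
$$|g(u)-\bar g(\bar u)|\le C\|u-\bar u\|+|g(\bar u)-\bar g(\bar u)|.$$
Moving the centers into $\mathcal H_l$ at most doubles the radius. This proves (3), so Theorem 1 gives the assertion for $k\le L$.

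For $k>L$ we use only $k'=\lfloor L\rfloor$ batches. This costs a factor of at most $n^{2/F_{k'}}$, which is bounded since $F_{k'}\ge2^{k'/2}$. □

### 4.3 Proof of Theorem 3

We choose $m$ at random from a finite set of admissible functions and bound the average error from below. By conditioning on the auxiliary random variables, we may assume that the estimate is deterministic.

If $\sigma_1,\sigma_2,\dots$ are independent and uniform on $\{0,1\}$, then symmetry and Khintchine's inequality give
$$\mathbf E\Big|\sum_i\beta_i\sigma_i-y\Big|\ge\frac14\Big(\sum_i\beta_i^2\Big)^{1/2}\qquad(y,\beta_i\in\mathbb R). \tag{10}$$
Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le3$. Set
$$\chi_{s,\delta}(y)=\chi\Big(\frac{\operatorname{dist}(y,s\mathbb Z)}{\delta s}\Big)\qquad(s>0,\ 0<\delta\le1/4).$$
If a function on $\mathbb R^{d^*}$ is bounded by $u$ and constant on the cubes of the grid $s\mathbb Z^{d^*}$, then by scaling its product with $\prod_i\chi_{s,\delta}(x^{(i)})$ is $(p,\,cu(\delta s)^{-p})$-smooth. Here $c$ depends only on $p$ and $d^*$.

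**Proof of Theorem 3 b) and c).** Denote the last coordinate by $t$. Let $m=t-\alpha+f$, where $f$ does not depend on $t$ and $0\le f\le\alpha_0/4$. Then $G(y)=\alpha+y-\int f$ for $|y|\le\alpha_0/2$. So (1) holds and $q=\int f$.

For b), partition $[0,1]^{d^*}$ into at least $2n$ cubes of side $s\asymp n^{-1/d^*}$. Let $f(x)=s^p\sigma(x)\prod_i\chi_{s,1/4}(x^{(i)})$, where $\sigma$ takes independent uniform values in $\{0,1\}$ on the cubes. At least half of these values remain unobserved, and each has a coefficient of order $s^{p+d^*}$ in $q$. Now (10) gives b).

For c), partition $[0,1]^{d-1}$ into at least $2n$ cubes of side $s\asymp n^{-1/(d-1)}$, and let $a$ be the center of a uniformly chosen cube. Let $f$ be either $0$ or $(s/2-\sum_{i<d}|x^{(i)}-a^{(i)}|)_+$, each with probability $1/2$. Then $m\in\mathcal H_2$. With probability at least $1/2$, the design used for $f=0$ misses the chosen cube. In this case both functions produce the same output, while their quantiles differ by $cs^d$. □

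It remains to prove a). In the rest of this section we write $F_j$ for $F_j(\varepsilon)$.

*Choice of the parameters.* By (5),
$$F_{j+1}-F_j=(\gamma+\varepsilon-1)F_j+(1-\varepsilon)F_{j-1}.$$
So the sequence $(F_j)$ and its differences are nondecreasing, $F_1-F_0=\gamma$, and $2F_{j-1}\le F_{j+1}\le(1+\gamma)F_j$. In particular $F_k\ge2^{k/2}$. If $n^{1/F_k}\le L$, then a) follows from b). We may therefore assume
$$n^{1/F_k}>L,\qquad\text{and hence}\qquad 2^k\le F_k^2\le L^2. \tag{11}$$

Define
$$a_j=\frac1\gamma\Big(1-\frac{F_{k-j}}{F_k}\Big)\quad(0\le j\le k+1),\qquad b_j=1-a_{j+1}+a_{j-1}\quad(1\le j\le k).$$
Then $a_0=0$ and $a_{k+1}=a_k\le1/\gamma$. The differences $a_{j+1}-a_j$ are nonincreasing, and they are at least $1/F_k$ for $j<k$. Thus $b_j$ is nondecreasing. Moreover,
$$b_j=\gamma a_j-\varepsilon(a_{j+1}-a_j),\qquad b_1\ge\frac1{d'}+\frac1{20},\qquad a_k+\frac{b_k}2=r_k(\varepsilon). \tag{12}$$
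The two identities follow from (5). The inequality follows from $a_2\le(2+\gamma)/(1+\gamma)^2$, which is at most $3/4$ for $\gamma\ge1$ and at most $4/9$ for $\gamma\ge2$.

Let $M=nL^{3+4\gamma}$ and $D=\lceil\gamma/\varepsilon\rceil$. Let $v_j$ be the largest integer power of $2^{d'}$ not exceeding $M^{-a_j}$, and let $\rho_j=v_j/v_{j+1}$. Let $N_0=1$, and for $1\le j\le k$ let $N_j$ be the smallest integer power of $2^{d^*}$ which is at least $M^{b_j}L^{-4\gamma}$. For $1\le j\le k$ set
$$s_j=N_j^{-1/d^*},\qquad u_j=Lv_j,\qquad R_j=\big\lceil\rho_j^{1/(d'D)}\big\rceil .$$
Finally set $u_0=2u_1$ and $\ell=v_k^{1/d'}$. These numbers satisfy
$$R_ju_j\le cL^{-3}\min\{s_j^p,\ell\}\qquad(1\le j\le k), \tag{13}$$
$$R_ju_j\le cL^{-1/2}u_{j-1}\qquad(2\le j\le k), \tag{14}$$
$$\frac{n\,v_{j+1}}{v_{j-1}N_j}\le cL^{-3}\qquad(1\le j\le k). \tag{15}$$

For (13), note that $R_j\le2\rho_j^{\varepsilon/\gamma}$, and that (12) gives
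$$s_j^p\asymp L^4M^{-b_j/\gamma}\asymp L^4v_j\rho_j^{\varepsilon/\gamma},\qquad s_j^p\le s_1^p\le cL^4M^{-1/(20\gamma)}\ell\le\ell .$$
For (14), use $R_j\le2\rho_j^{1/2}\le c\rho_{j-1}^{1/2}$ and $u_j=u_{j-1}/\rho_{j-1}$, together with $\rho_{j-1}\ge cL$, which holds by (11). The bound (15) follows from the definitions of $b_j$, $M$ and $N_j$.

*The hidden cubes.* Our function depends on coordinates $x\in[0,1]^{d^*}$, $z\in[0,1]^{d'}$ and $t\in[0,1]$. For $0\le j\le k$, let $\mathcal X_j$ be the dyadic partition of $[0,1]^{d^*}$ into $N_j$ cubes, and let $\mathcal Z_j$ be the dyadic partition of $[0,1]^{d'}$ into cubes of volume $v_j$. Both sequences of partitions are nested.

The position of a cube of $\mathcal Z_{j+1}$ inside its parent is an element of $\{0,\dots,\rho_j^{1/d'}-1\}^{d'}$. Let $\pi_j(z)$ be the position of the cube containing $z$. For $0\le j<k$ and $Q\in\mathcal X_j$ choose a position $\theta_{j,Q}$, and for $Q\in\mathcal X_k$ choose a bit $\sigma_Q\in\{0,1\}$. All these choices are independent and uniform. We write $\theta_j(x)$ and $\sigma(x)$ for the values belonging to the cube which contains $x$. Set
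$$I_j(x)=\{z:\pi_i(z)=\theta_i(x)\text{ for }0\le i<j\},\qquad J(x,z)=\max\{j\le k:z\in I_j(x)\}.$$
The cubes $I_j(x)\in\mathcal Z_j$ decrease with $j$, and $I_1$ does not depend on $x$. We put $I_{k+1}=I_k$.

*The function $m$.* We want $|m|$ to be of size $u_J$, and the bits to affect $m$ only where $J=k$. Let $\delta=1/(16d^*k)$ and
$$\varphi_j(x)=\prod_{i=1}^{d^*}\chi_{s_j,\delta}(x^{(i)}),\qquad \omega_j(x)=1-\prod_{i=1}^{d^*}\chi_{s_j,2\delta}(x^{(i)}),\qquad \varphi=\chi_{\ell,1/8},\qquad\omega=1-\chi_{\ell,1/4}.$$
Then $\omega_j=1$ wherever $\varphi_j<1$, and $\omega=1$ wherever $\varphi<1$.

Each component of a position of level $j$ can be written with $D$ digits in base $R_j$. For $\iota=(i,i')\in\{1,\dots,d'\}\times\{1,\dots,D\}$, let $\operatorname{dig}_{j,\iota}$ denote digit $i'$ of component $i$. Define
$$\Gamma_\iota(z)=\varphi(z^{(i)})\sum_{j=1}^{k-1}2u_j\operatorname{dig}_{j,\iota}(\pi_j(z)),\qquad \Theta_\iota(x)=\sum_{j=1}^{k-1}2u_j\operatorname{dig}_{j,\iota}(\theta_j(x))\,\varphi_j(x),$$
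$$S=\sum_\iota|\Gamma_\iota-\Theta_\iota|,\qquad \Psi(s)=u_k+\sum_{j=1}^{k-1}(u_j-u_{j+1})\,\chi(s/u_j),$$
$$h(x,z)=\sum_{j=1}^{k-1}u_j\omega_j(x)+2u_1\sum_{i=1}^{d'}\omega(z^{(i)})+\operatorname{dist}_1(z,I_1),$$
where $\operatorname{dist}_1$ is the distance in the $1$-norm. Finally set
$$A=\max\{\Psi(S),h\},\qquad \zeta=\big(\alpha_0u_k\sigma(x)\varphi_k(x)+u_k-A\big)_+,\qquad m=A\cdot(t-\alpha)+\zeta. \tag{16}$$
The staircase $\Psi$ erases everything in $S$ except the level of the first mismatch. The function $h$ masks the regions in which the digits are interpolated. Note that $u_k\le\Psi\le u_1$, $u_k\le A\le6$ and $0\le\zeta\le\alpha_0u_k$.

**Lemma 3.** *The function (16) belongs to $\mathcal H_l$.*

**Proof.** By (11) and (13), the functions $\Theta_\iota$, $\sum_ju_j\omega_j$ and $\alpha_0u_k\sigma\varphi_k+u_k$ of $x$ are $(p,\,ck\delta^{-p}L^{-3})$-smooth, and this constant tends to zero. Hence they belong to $\mathcal H_0$. So do the coordinates $z^{(i)}$ and $t-\alpha$, if $C_0$ is large enough.

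By (13), each $\Gamma_\iota$ is a function of one coordinate with Lipschitz constant at most $1$. The part of $h$ which depends on $z$ is a sum of $d'$ functions of one coordinate with Lipschitz constant at most $2$. By (14) the intervals $(u_j/2,u_j)$ are disjoint, so $\Psi$ has Lipschitz constant at most $3$.

We now use only outer functions of one argument, and the formula $A=h+(\Psi(S)-h)_+$. This gives:

- at level 1, the functions $\Gamma_\iota-\Theta_\iota$ and $h$;
- at level 2, the function $S$;
- at level 3, the function $\Psi(S)-h$;
- at level 4, the functions $A\pm(t-\alpha)$ and $\alpha_0u_k\sigma\varphi_k+u_k-A$;
- at level 5, the function $m=\frac14(A+t-\alpha)^2-\frac14(A-t+\alpha)^2+\zeta$.

All intermediate values lie in $[-7,7]$, and we continue the outer functions constantly outside this interval. Functions are carried to higher levels by the truncated identity. No sum has more than $d'D+1\le K$ terms. □

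**Lemma 4.** *We have $A=\max\{u_J,h\}$, and $\zeta=0$ if $J<k$. Consequently, $m(x,z,t)$ is determined by $(x,z,t)$, $I_1$, $J(x,z)$ and, in case $J(x,z)=k$, the bit $\sigma(x)$.*

**Proof.** If $J=0$, then either $\omega(z^{(i)})=1$ for some $i$, or $\operatorname{dist}_1(z,I_1)\ge\ell/8\ge2u_1$. In both cases $h\ge2u_1=u_0$. The same bound holds if $\varphi(z^{(i)})<1$ for some $i$. In these situations $A=h=\max\{u_J,h\}$.

Now let $J\ge1$ and $\varphi(z^{(i)})=1$ for all $i$. Let $j$ be the smallest index in $\{1,\dots,k-1\}$ with $\varphi_j(x)<1$ or $\pi_j(z)\ne\theta_j(x)$, and let $j=k$ if there is none. Then $j\le J$, and the terms of index less than $j$ cancel in each $\Gamma_\iota-\Theta_\iota$. By (14), for $i\ge2$ the terms of index at least $i$ change $S$ by at most
$$2d'D\sum_{i'\ge i}R_{i'}u_{i'}\le u_{i-1}/2 .$$
Thus $S\le u_{j-1}/2$ if $j\ge2$, and in any case $\Psi(S)\le u_j$. There are three possibilities.

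- If $j=k$, then $\Psi(S)=u_k=u_J$.
- If $j<k$ and $\varphi_j(x)<1$, then $h\ge u_j\ge u_J$, and both maxima equal $h$.
- Otherwise $j=J<k$, and some digit of level $j$ differs. Then $S\ge2u_j-u_j/2$, so $\Psi(S)=u_j=u_J$.

Finally, $J<k$ implies $A\ge u_{k-1}\ge2u_k$, and hence $\zeta=0$. □

**Lemma 5.** *The function (16) satisfies (1). Its quantile is $q=\sum_{Q\in\mathcal X_k}\beta_Q\sigma_Q$, where the $\beta_Q$ do not depend on the bits, and $\beta_Q\ge cv_k/N_k$ for at least half of the cubes $Q$.*

**Proof.** Integrals without a variable refer to Lebesgue measure in $(x,z)$. We first bound $\Lambda=\int1/A$. The set $\{J\ge j\}$ has volume $v_j$. So by Lemma 4 the set $\{J\ge1\}$ contributes at most $\sum_{j=1}^kv_j/u_j=k/L\le1$.

On $\{J=0\}$ we have $A\ge\max\{u_1,\operatorname{dist}_1(z,I_1)\}$. Let $\ell_1=v_1^{1/d'}$. Since $2\le d'\le5$, the volume $V(s)$ of $\{z\in[0,1]^{d'}\setminus I_1:\operatorname{dist}_1(z,I_1)\le s\}$ satisfies
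$$V(s)\le(\ell_1+2s)^{d'}-\ell_1^{d'}\le cs(\ell_1+s)\qquad(s\le1).$$
So $\{J=0\}$ contributes at most
$$\int_{u_1}^\infty V(s)s^{-2}\,ds\le c\big(1+\ell_1\log(1/\ell_1)\big).$$
Hence $\Lambda$ is bounded by an absolute constant.

Given $(x,z)$, the value of $m$ is uniformly distributed on $[\zeta-\alpha A,\ \zeta+(1-\alpha)A]$. Thus $m(X)$ has a density which is bounded by $\Lambda$. With probability at least $1/2$ we have $A\ge\operatorname{dist}_1(z,I_1)\ge1/8$, and always $A\le6$. So the density is at least $1/12$ on $[-\alpha_0/16,\alpha_0/16]$.

For $0\le y\le\alpha_0u_k$ we have $|y-\zeta|\le\alpha_0A$, and therefore $G(y)=\alpha+\int(y-\zeta)/A$. It follows that
$$q=\frac1\Lambda\int\frac\zeta A\in[0,\alpha_0u_k],$$
and (1) holds for $\kappa\ge\kappa_0(\alpha)$.

Since $A\ge u_k$, we have $\zeta=\sigma(x)\zeta_1$ with $\zeta_1=(\alpha_0u_k\varphi_k+u_k-A)_+$. This gives the representation of $q$ with $\beta_Q=\Lambda^{-1}\int_{\{x\in Q\}}\zeta_1/A$.

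Let $\Omega$ be the set of those $x$ whose coordinates all have distance at least $2\delta s_j$ from $s_j\mathbb Z$, for $j=1,\dots,k$. Its complement has volume at most $4\delta d^*k=1/4$. So at least half of the cubes of $\mathcal X_k$ have at least half of their volume in $\Omega$. If $x\in\Omega$ and $z$ lies in the central subcube of $I_k(x)$ of side $\ell/2$, then $h=0$, $A=u_k$ and $\zeta_1/A=\alpha_0$. This yields the lower bound on $\beta_Q$. □

By Lemma 4, we may give the estimate the following stronger information. The answer to a design point $(x,z,t)$ consists of $I_1$, $J(x,z)$ and, if $J(x,z)=k$, the bit $\sigma(x)$.

For $1\le j\le k$, call a cube $Q\in\mathcal X_j$ *found* if one of the batches $1,\dots,j$ contains a point with $x\in Q$ and $z\in I_{j+1}(x)$. The found cubes of $\mathcal X_k$ are exactly those whose bit is revealed.

**Lemma 6.** *Let $\eta_j$ be the expected proportion of found cubes in $\mathcal X_j$. Then $\eta_k\le c/L$.*

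**Proof.** The first batch is deterministic, and each of its points satisfies $z\in I_2(x)$ with probability $v_2$. So $\eta_1\le nv_2/N_1\le cL^{-3}$ by (15).

Let $2\le j\le k$ and fix $Q\in\mathcal X_{j-1}$. Consider a modified run of the estimate, in which points with $x\in Q$ receive only $I_1$ and $\min\{J,j-1\}$. Let $\mathcal A_Q$ be the $\sigma$-field generated by all random choices except the $\theta_{i,Q'}$ with $i\ge j-1$, $Q'\subseteq Q$, and the $\sigma_{Q'}$ with $Q'\subseteq Q$. The modified run is $\mathcal A_Q$-measurable. If $Q$ is not found in the true run, both runs receive the same answers in the first $j-1$ batches. They then use the same points in the first $j$ batches.

Let $n_Q$ be the number of points with $x\in Q$ in the first $j$ batches of the modified run. Let $Y_Q$ be the proportion of the $N_j/N_{j-1}$ subcubes $Q'\in\mathcal X_j$ of $Q$ for which one of these points satisfies $x\in Q'$ and $z\in I_{j+1}(x)$. Given $\mathcal A_Q$, the cube $I_{j+1}(x)$ is, for each $x\in Q$, uniformly distributed among the subcubes of $I_{j-1}(x)$ of volume $v_{j+1}$. Set
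$$\xi=\frac{v_{j+1}N_{j-1}}{v_{j-1}N_j},\qquad p_Q=\mathbf P\{Q\text{ is found}\mid\mathcal A_Q\}.$$
Then
$$\mathbf E\{Y_Q\mid\mathcal A_Q\}\le\min\{1,\xi n_Q\}\le p_Q+(1-p_Q)\,\xi n_Q .$$
Here $\mathbf E\{(1-p_Q)n_Q\}=\mathbf E\{n_Q\mathbf 1\{Q\text{ is not found}\}\}$ is at most the expected number of points with $x\in Q$ in the true run. These expectations add up to at most $n$ over all $Q$.

In the true run, the proportion of found subcubes of $Q$ is at most $\mathbf 1\{Q\text{ is found}\}+Y_Q$. Averaging over $Q$ and using (15), we obtain
$$\eta_j\le2\eta_{j-1}+\frac{\xi n}{N_{j-1}}\le2\eta_{j-1}+cL^{-3}.$$
Hence $\eta_k\le c\,2^kL^{-3}\le c/L$ by (11). □

**Proof of Theorem 3 a).** By Lemmas 3 and 5, all functions (16) are admissible. By Lemma 6 and Markov's inequality, at most $N_k/4$ bits are revealed with probability at least $1/2$.

Condition on all positions $\theta_{j,Q}$ and on all answers. Then the output of the estimate and the coefficients $\beta_Q$ are fixed. The bits which have not been revealed are still independent and uniform, since changing them does not change the run. On the above event, Lemma 5 shows that at least $N_k/4$ of them have a coefficient $\beta_Q\ge cv_k/N_k$. Thus (10) and (12) give
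$$\mathcal R_{n,k}\ge\frac{c\,v_k}{\sqrt{N_k}}\ge cL^{2\gamma}M^{-a_k-b_k/2}=cL^{2\gamma}M^{-r_k(\varepsilon)} .$$
Since $r_k(\varepsilon)\le3/2$ and $M=nL^{3+4\gamma}$, the right side is at least $L^{-5-4\gamma}n^{-r_k(\varepsilon)}$. □

## References

[1] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals (in Russian). English translation in *Journal of Complexity*, **31** (2015), pp. 502–516.

[2] Bauer, B., Heimrich, F., Kohler, M. and Krzyżak, A. (2016). On estimation of surrogate models for high-dimensional computer experiments. Preprint, December 14, 2016.

[3] Bernard, L., Cohen, A., Guyader, A. and Malrieu, F. (2021). Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369.

[4] Cannamela, C., Garnier, J. and Iooss, B. (2008). Controlled stratification for quantile estimation. *Annals of Applied Statistics*, **2**, pp. 1554–1580.

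[5] Cohn, D., Atlas, L. and Ladner, R. (1994). Improving generalization with active learning. *Machine Learning*, **15**, pp. 201–221.

[6] Feng, Y., Huang, Z. and Wang, T. (2022). Lipschitz bandits with batched feedback. *Advances in Neural Information Processing Systems*, **35**.

[7] Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems*, **32**.

[8] Gao, Z. and Karniadakis, G. (2026). Proposal-guided greedy surrogate refinement for PDE-driven high-dimensional rare-event estimation. arXiv:2605.15356.

[9] Gu, Y. and Rey, C. (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

[10] Kohler, M. and Krzyżak, A. (2017). Nonparametric regression based on hierarchical interaction models. *IEEE Transactions on Information Theory*, **63**, pp. 1620–1630.

[11] Kohler, M., Krzyżak, A., Tent, R. and Walk, H. (2018). Nonparametric quantile estimation using importance sampling. *Annals of the Institute of Statistical Mathematics*, **70**, pp. 439–465.

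[12] Kohler, M., Krzyżak, A. and Walk, H. (2014). Nonparametric recursive quantile estimation. *Statistics and Probability Letters*, **93**, pp. 102–107.

[13] Kohler, M. and Tent, R. (2020). Nonparametric quantile estimation using surrogate models and importance sampling. *Metrika*, **83**, pp. 141–169.

[14] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces (in Russian). *Uspekhi Matematicheskikh Nauk*, **14**(2), pp. 3–86.

[15] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18**, pp. 1269–1283.

[16] Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, **10**, pp. 451–463.

[17] Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, **44**, pp. 660–681.

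[18] Zrnic, T. and Candès, E. J. (2024). Active statistical inference. *Proceedings of the 41st International Conference on Machine Learning*.
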